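# The Exact Range of Warm-Started Semi-Smooth Newton Paths for MCP and SCAD under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-smooth Newton (SSN) algorithm of Shi, Huang, Jiao and Yang follows the solution paths of MCP and SCAD regression by warm starts. Its Newton matrices are controlled by a sparse eigenvalue condition, which for Gaussian designs covers only $O(n/\log(p/n))$ active variables. We determine how far this range can be extended. We assume i.i.d. Gaussian design and noise, a fixed concavity parameter $\gamma$, $p/n\to\infty$, and $s$ nonzero coefficients with $(s+1)\log(p/n)=o(n)$. With probability tending to one, the path from zero is continuous and has uniformly positive definite Newton matrices up to any fixed fraction below one of the model size $(1-\gamma^{-1/2})^2n$ for MCP, and $(\gamma-2)n/(\gamma-1)$ for SCAD. Neither constant can be improved. For MCP and every such signal, the Newton matrix degenerates at the critical size, and no grid of warm starts along the path passes this point with uniformly positive definite Newton matrices. For SCAD and explicit signals, the continuous path ends there. The proofs count Karush-Kuhn-Tucker (KKT) points for all tuning parameters simultaneously.

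## I. Introduction

This paper concerns the limits of path following in concave penalized regression. The data satisfy
$$y=X\beta^\dagger+\varepsilon,\qquad X\in\mathbb R^{n\times p},$$
and $\beta^\dagger$ is estimated by a stationary point of
$$\tfrac12\|X\beta-y\|^2+\sum_{j=1}^pP(\beta_j;\lambda,\gamma).\tag{1}$$
Here $P$ is the minimax concave penalty (MCP) [2] or the smoothly clipped absolute deviation (SCAD) penalty [3]. Both are even, and for $x>0$,
$$P'_{mcp}(x)=\Big(\lambda-\frac x\gamma\Big)_+,\ \gamma>1,\qquad P'_{scad}(x)=\min\Big\{\lambda,\frac{(\gamma\lambda-x)_+}{\gamma-1}\Big\},\ \gamma>2.$$
The maximal concavity $c$ is $1/\gamma$ for MCP and $1/(\gamma-1)$ for SCAD.

Shi, Huang, Jiao and Yang [1] solve the KKT equations of (1) by SSN. As its convergence is local, they lower $\lambda$ along a grid and start each problem from the preceding solution. The rationale is that solutions move continuously with $\lambda$ and that the Newton matrices have bounded inverses. For invertibility, [1, Remark 1] asks that
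$$\kappa_-(k):=\min_{\|x\|=1,\ \|x\|_0\le k}\|Xx\|^2>c,\tag{2}$$
where $k$ is the number of active variables. Their voting rule stops the path at $k=n/\log p$.

Earlier work on these requirements is of two types. The first assumes sparse eigenvalue, coherence or restricted convexity conditions and keeps $\lambda$ at or above the noise level [2], [4]–[6]. For Gaussian designs, (2) fails once $k$ exceeds a constant multiple of $n/\log(p/n)$. Local convexity can be checked on a computed path [7], but this does not predict where it will be lost. The second type fixes $\lambda$ and the ratio $p/n$. It includes replica calculations for SCAD [8], [9] and rigorous results on nonconvex empirical risks [10]–[12]. To our knowledge, neither type locates the breakdown of the path when $p\gg n$.

We locate it for i.i.d. Gaussian designs with noise level $\sigma$, under Assumption (A) below. Put
$$t=\sqrt{2\log(p/n)},\qquad \ell=\lambda/(\sigma t).$$
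Table I gives the critical value $\ell_*$ and the model size there.

**Table I.** Critical values. The last column uses the defaults of [1].

| Penalty | $\ell_*$ | Model size$/n$ | At the default $\gamma$ |
|---|---|---|---|
| MCP | $\gamma^{-1/2}$ | $(1-\gamma^{-1/2})^2$ | $0.153$ ($\gamma=2.7$) |
| SCAD | $(\gamma-1)^{-1}$ | $(\gamma-2)/(\gamma-1)$ | $0.630$ ($\gamma=3.7$) |

There are three contributions. First, down to any fixed $\ell>\ell_*$, the path is continuous, its Newton matrices are uniformly positive definite, and SSN computes it on a sufficiently fine grid. This enlarges the model sizes allowed by (2) by a factor of order $\log(p/n)$. Second, $\ell_*$ is sharp. For MCP the Newton matrices degenerate at $\ell_*$ for every signal allowed by (A). For SCAD we give signals whose continuous path ends at $\ell_*+o(1)$. Third, below the noise level, order $\log(p/n)$ grid points are necessary to keep the warm-started Newton matrices positive definite.

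Section II fixes the setting, Section III states the results and compares them with earlier work, and Section IV concludes. Proofs are in the Appendix.

## II. KKT Points and Newton Matrices

### A. Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms, $G=X^TX$, $S=\operatorname{supp}\beta^\dagger$ and $s=|S|$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

**Assumption (A).** The entries of $X$ are independent $N(0,1/n)$, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$. The parameter $\gamma$ is fixed, $\beta^\dagger$ is deterministic, $t\to\infty$, and $(s+1)t^2=o(n)$.

The magnitudes of the nonzero coefficients are unrestricted. All columns have norm $1+o(1)$ w.h.p.

Let $T$ be the coordinatewise thresholding map of $P$. The KKT equations of [1] are
$$d=X^T(y-X\beta),\qquad \beta=T(\beta+d).$$
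The second says that $d_j=P'(\beta_j)$ if $\beta_j\ne0$, and $|d_j|\le\lambda$ otherwise. We call a solution a *root*. A *path reaching* $\ell_1$ is a continuous choice of roots for all $\ell\ge\ell_1$ that vanishes for large $\lambda$.

Any interpolating vector whose nonzero entries exceed $\gamma\lambda$ in modulus is a root, so statements about all roots need a restriction.

**Definition 1.** A root is *$\eta$-admissible* if $\|\beta\|_0\le n-2$ and $\|\beta-\beta^\dagger\|\le\eta\lambda\sqrt n/t$.

Paths are not assumed to be admissible. We prove that they are wherever this is needed.

### B. The SSN Step

The scalar map $T$ is affine between its *knots* $q\lambda$. Here $q\in\{\pm1,\pm\gamma\}$ for MCP and $q\in\{\pm1,\pm2,\pm\gamma\}$ for SCAD. A *pattern* $\pi$ assigns one affine piece to each coordinate, and so defines an affine map $T_\pi$. Its *active set* $A$ consists of the coordinates not assigned the zero piece.

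The *solution of $\pi$* is given by
$$u+(G-I)T_\pi(u)=X^Ty,\qquad\beta=T_\pi(u),\qquad d=u-\beta.$$
Equivalently, $\beta$ vanishes off $A$ and
$$\tilde G\beta_A=X_A^Ty-\lambda\varsigma,\qquad \tilde G=G_{AA}-\operatorname{diag}(c_j).$$
Here $c_j\in\{0,c\}$ is the concavity of the assigned piece, and $\varsigma$ depends only on $\pi$, with $\|\varsigma\|_\infty\le2$. We call $\tilde G$ the *Newton matrix*, and we call $j$ *concave* if $c_j=c$.

One step of [1, Algorithms 2 and 3] reads a pattern from the current $u=\beta+d$ and returns its solution. Ties are resolved as in [1], so the pattern of a root has $A=\operatorname{supp}\beta$.

**Lemma 1.** Almost surely, the following hold for all patterns with $|A|\le n-2$.

(a) The matrix $\tilde G$ is invertible. The affine functions $\lambda\mapsto u_j(\lambda)-q\lambda$ are nonconstant, and those of different coordinates have no common zero.

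(b) If two such patterns differ only by adjacent pieces at a knot $q\lambda$ of coordinate $j$, their solutions satisfy $u'_j-q\lambda=\varrho\,(u_j-q\lambda)$. The constant $\varrho$ is nonzero and has the sign of $\det\tilde G\det\tilde G'$.

*Proof.* See Appendix A.

Near a root with $\|\beta\|_0\le n-3$, the roots $(\beta,\lambda)$ therefore form either one segment or two segments meeting at a *breakpoint*. In the second case, the segments extend to opposite sides in $\lambda$ exactly when $\det\tilde G\det\tilde G'>0$.

## III. The Range of the Solution Path

### A. Existence and Conditioning

Let $c_0$ be the concavity at the origin: $c_0=1/\gamma$ for MCP and $c_0=0$ for SCAD. Define
$$a(\ell)=(1-\ell)_+\,(1-c_0/\ell).$$
Then $a(\ell_*)$ is the model size in Table I.

**Theorem 1.** Assume (A), and fix $\ell_1>\ell_*$ and $\delta>0$. There is $\kappa>0$ such that, for every sufficiently small fixed $\eta$, the following hold w.h.p.

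(a) For every $\ell\ge\ell_1$ there is exactly one $\eta$-admissible root $\hat\beta(\lambda)$. These roots form the unique path reaching $\ell_1$.

(b) Along this path, $\tilde G\succeq\kappa I$ and $\big|\|\hat\beta(\lambda)\|_0/n-a(\ell)\big|\le\delta$.

(c) There is a data-dependent $\rho_0<1$ with the following property. On any grid $\lambda_m=\rho^m\|X^Ty\|_\infty$ with $\rho\in[\rho_0,1)$, warm-started SSN with two steps per level, initialized at the zero root, returns $\hat\beta(\lambda_m)$ exactly at all levels with $\ell\ge\ell_1$.

*Proof.* See Appendix F.

**Remark 1.** Condition (2) fails on the part of this path where $\ell$ stays below a constant less than one. To see this, apply (E3) of Appendix B to the columns $X_2,\dots,X_p$, and approximate $X_1$ by $k$ steps of matching pursuit. Each step multiplies the squared residual by at most $1-t^2/(2n)$. Hence $\kappa_-(k+1)\le2e^{-kt^2/(2n)}$ w.h.p.

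### B. The Barrier for MCP

**Theorem 2.** Assume (A), let $P$ be the MCP, and fix $\delta>0$. There are $\ell_2>\ell_*$ and $\kappa>0$ such that, for every sufficiently small fixed $\eta$, the following hold w.h.p.

(a) At every $\eta$-admissible root with $\ell\in[\ell_*,\ell_2]$, the Newton matrix has at least $\kappa n$ eigenvalues in $[-\delta,\delta]$.

(b) Start from any $\eta$-admissible root with $\ell\ge\ell_2$. The first SSN step at any $\lambda'\le\ell_*\sigma t$ has at least $2n$ active variables, so its Newton matrix is not positive definite.

*Proof.* See Appendix F.

**Remark 2.** A sequence of warm starts from admissible roots that passes $\ell_*$ either visits $[\ell_*,\ell_2]$ or skips it. In both cases it meets a Newton matrix with smallest eigenvalue at most $\delta$. This covers grids chosen after seeing the data. Moreover, $\tilde G^{-1}$ is a submatrix of the inverse of the full Newton derivative of [1]. A bound on that inverse depending only on $\gamma$, as stated in [1, Theorem 2], therefore cannot hold even at the points of a typical path.

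### C. The Barrier for SCAD

**Theorem 3.** Assume (A), let $P$ be the SCAD penalty, and fix
$$1/\gamma<\ell_1<\ell_*,\qquad 1+\ell_1<b_1\le b_2<1+\ell_*.$$
Let $S'=\{j:b_1\sigma t\le|\beta_j^\dagger|\le b_2\sigma t\}$. If $|S'|\to\infty$ and $\liminf|S'|t^3/n>0$, then w.h.p. no path reaches $\ell_1$.

*Proof.* See Appendix G.

The theorem excludes all paths, including those through saddle points. For an example, choose $s\to\infty$ with $n/t^3\le s=o(n/t^2)$, and space the nonzero coefficients equally in $[\sigma t,2\sigma t]$. By Theorems 1 and 3, the infimum of the values of $\ell$ reached by a path converges in probability to $1/(\gamma-1)$.

### D. The Number of Grid Points

**Theorem 4.** Assume (A), and fix $\ell_*<\ell_1<\ell_2<1$ and $g,\delta>0$. For either penalty, the following holds w.h.p. for all $\ell\in[\ell_1,\ell_2]$. The first SSN step from $\hat\beta(\lambda)$ at any $\lambda'\le(1-g/t^2)\lambda$ has at least $(e^ga(\ell)-\delta)n$ active variables.

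*Proof.* See Appendix F.

A Newton matrix of order greater than $n$ is not positive definite. Taking $e^ga(\ell_2)>1$ shows that following the path across $[\ell_1,\ell_2]$ with positive definite Newton matrices requires $\Omega(\log(p/n))$ levels. A fixed ratio, such as the value $\rho\approx0.9$ of [1], is asymptotically too coarse in this range.

### E. Comparison with Replica and Kac–Rice Analyses

For fixed $p/n$, the nonrigorous analyses [8], [9] give a de Almeida–Thouless stability condition and a condition for the scalar SCAD problem to be well posed. Formally, as $p/n\to\infty$, the first criterion gives our MCP threshold and the second gives our SCAD threshold. The work [10] proves replica formulas for global minimizers under conditions of these two kinds. The present results concern all admissible stationary points, all tuning parameters in the stated range at once, and the regime $p/n\to\infty$.

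Locating stationary points and their Hessians by the Kac–Rice formula is an established method. See [11]–[13] for smooth empirical risks, [14] for local convexity, and [15] for active-set equations in a nonsmooth problem. We combine it with a count of the linear pieces of the root set, which yields continuity in $\lambda$, and with a comparison to a product measure, which yields the closed-form thresholds.

**Remark 3.** The two defaults in Table I have the same maximal concavity, so (2) cannot distinguish them. Their ranges nevertheless differ by a factor of about four. Most variables entering below the noise level have very small coefficients, and in that region MCP is concave while SCAD is linear.

## IV. Conclusion

Under (A), we found the exact range in which MCP and SCAD paths are continuous with uniformly positive definite Newton matrices for all signals. The results are asymptotic in $p/n$, and they concern computation of the path rather than the choice of $\lambda$.

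Two questions remain. For MCP we proved degeneracy at $\ell_*$, but not that the path jumps there. Also, Theorem 1(c) does not quantify the grid, and we do not know whether the order $\log(p/n)$ in Theorem 4 suffices.

## Appendix

By scaling we take $\sigma=1$. For a vector $\beta$ at level $\lambda$, put
$$h=\beta-\beta^\dagger,\quad r=\varepsilon-Xh,\quad k=\|\beta\|_0,\quad\alpha=k/n,$$
$$\omega^2=1+\|h\|^2/n,\qquad v=\frac{\|r\|}{\omega\sqrt n},\qquad v_0=\min\{\ell,1\}.$$
Admissibility gives $\|h\|\le\eta\ell\sqrt n$. We write $o_\eta(1)$ for a quantity that tends to zero when first $n\to\infty$ and then $\eta\to0$. Error terms are uniform over the roots considered, and $C,c'$ are positive constants that may change from line to line. Both penalties satisfy
$$(\lambda-x/\gamma)_+\le P'(x)\le\lambda\ \ (x>0),\qquad P'(x)=\lambda-c_0x\ \ (0<x\le\lambda).\tag{3}$$

We use Gaussian concentration and the following bound [16]. For an $m\times k$ standard Gaussian matrix with $k\le m$, all singular values lie in $[\sqrt m-\sqrt k-x,\sqrt m+\sqrt k+x]$ with probability at least $1-2e^{-x^2/2}$.

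### A. Proof of Lemma 1

The pair $(X,y)$ has a density. After denominators are cleared, each possible failure of (a) is a polynomial equation in $(X,y)$. It involves the columns in $A$ and at most two others. When these columns are orthonormal, $\tilde G$ is invertible and $u_j=X_j^Ty$ on them. So the polynomial is not identically zero, which proves (a).

For (b), let $D$ be the diagonal matrix of slopes of $T_\pi$, and put $H=I+(G-I)D$. Since $D_{jj}=1/(1-c_j)$ on $A$ and $D_{jj}=0$ elsewhere,
$$\det H=\det\tilde G\prod_{j\in A}D_{jj}.$$
For some scalar $b$ we have $T_{\pi'}(u)=T_\pi(u)+b(u_j-q\lambda)e_j$. Subtracting the two systems gives
$$H(u'-u)=-b(u_j'-q\lambda)(G-I)e_j.$$
Hence $u_j-q\lambda=(1+b\,e_j^TH^{-1}(G-I)e_j)(u_j'-q\lambda)$. The first factor equals $\det H'/\det H$. ∎

### B. Uniform Estimates

**Lemma 2.** There is an event $\mathcal E$ of probability $1-o(1)$ on which $\|\varepsilon\|=(1+o(1))\sqrt n$ and, for all $x\in\mathbb R^p$ and $w\in\mathbb R^n$:

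- (E1) $\big|\|Xx\|-\|x\|\big|\le o(1)\|x\|+t\|x\|_1/\sqrt n$.
- (E2) $|\varepsilon^TXx|\le o(\sqrt n)\|x\|+(1+o(1))t\|x\|_1$.
- (E3) At least $2n$ indices satisfy $|X_j^Tw|\ge(1-o(1))t\|w\|/\sqrt n$.

*Proof.* Let $Z=\sqrt nX$, and let $\mathbf g\in\mathbb R^p$ and $\mathbf g'\in\mathbb R^n$ be standard Gaussian. For a compact set $U$ of unit vectors and a continuous function $\psi$, the Slepian–Gordon inequalities [17] give
$$\mathbb E\max_{x\in U}\big[\pm(\|Zx\|-\mathbb E\|\mathbf g'\|)-\psi(x)\big]\le\mathbb E\max_{x\in U}[\mathbf g^Tx-\psi(x)],$$
$$\mathbb E\min_{\|w\|=1}\max_{x\in U}w^TZx\ge\mathbb E\max_{x\in U}\mathbf g^Tx-\sqrt n.$$
The random variables on the left are 1-Lipschitz in $Z$.

Put $N^2=\sum_j(|\mathbf g_j|-t)_+^2$. Then $|\mathbf g^Tx|\le t\|x\|_1+N\|x\|$. Since $pe^{-t^2/2}=n$, we have $\mathbb EN^2=O(n/t^3)$. The first inequality, on the unit sphere with $\psi=t\|\cdot\|_1$, now gives (E1). The vector $\sqrt nX^T\varepsilon/\|\varepsilon\|$ is standard Gaussian, which gives (E2).

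For (E3), let $U$ consist of the unit vectors with $3n$ nonzero entries of equal modulus. As $p/n\to\infty$, the $3n$-th largest $|\mathbf g_j|$ is $(1+o(1))t$ in probability. So for every unit $w$, the $3n$ largest entries of $|Z^Tw|$ sum to at least $(3-o(1))nt$. By (E1), the $2n$ largest sum to at most $(2+o(1))nt$. The $2n$-th largest is therefore at least $(1-o(1))t$. ∎

**Lemma 3.** On $\mathcal E$, for small $\eta$, every $\eta$-admissible root satisfies the following.

(a) If $1/\gamma\le\ell\le3$, then
$$v=v_0+o_\eta(1),\qquad t\|h\|_1/n=1-v_0+o_\eta(1).\tag{4}$$

(b) If $\ell\ge2$, then $\|h\|=o(\ell\sqrt n)$, $k=o(n/t^2)$, $\|G_{AA}-I\|=o(1)$ and $\|r\|\ge(1-o(1))\sqrt n$. There is no other $\eta$-admissible root at this $\lambda$.

*Proof.* Using (3) off $S$ and $|d_j|\le\lambda$ on $S$, we get
$$d^Th\ge\lambda\|h\|_1-\|h\|^2/\gamma-2\lambda\sqrt s\,\|h\|,\qquad\lambda\sqrt s=o(\ell\sqrt n).\tag{5}$$

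(a) Put $R=\|r\|/\sqrt n$ and $L=t\|h\|_1/n$. Up to errors $o_\eta(1)$,
$$R\le\ell,\qquad R+L\ge1,\qquad R^2+\ell L\le R.$$
The first follows from (E3) and $\|X^Tr\|_\infty\le\lambda$. The second follows from $\varepsilon=r+Xh$ and (E1). The third follows from $\|r\|^2+d^Th=r^T\varepsilon$ and (5).

Without the errors, these inequalities imply $R\le v_0$ and $(1-R)(R-\ell)\ge0$. Their only nonnegative solution is thus $R=v_0$, $L=1-v_0$. Compactness and $\omega=1+o_\eta(1)$ give (4).

(b) The identity $\|Xh\|^2=\varepsilon^TXh-d^Th$, together with (E2), (5) and $t\le\lambda/2$, yields
$$\|Xh\|^2+\tfrac13\lambda\|h\|_1\le\|h\|^2/\gamma+o(\ell\sqrt n)\|h\|.$$
Thus $t\|h\|_1/\sqrt n\le(3\eta+o(1))\|h\|$, and (E1) gives $\|Xh\|\ge(1-4\eta)\|h\|$. When $(1-4\eta)^2>1/\gamma$, the same display shows that $\|h\|$ and $\|Xh\|$ are $o(\ell\sqrt n)$.

Let $J=\{j:|d_j|\ge3\lambda/4\}$. Let $x$ equal $\operatorname{sign}(d)$ on $J$ and zero elsewhere. By (E1) and (E2),
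$$\tfrac34\lambda|J|\le(\varepsilon-Xh)^TXx\le(\tfrac12+o(1))\lambda|J|+o\big(\ell\sqrt{n|J|}\big).$$
Hence $|J|=o(n/t^2)$. An active index outside $S\cup J$ has $|h_j|\ge\lambda/4$ by (3), so $k=o(n/t^2)$.

By (E1), every principal submatrix of $G$ of order $o(n/t^2)$ is $I+o(1)$ in operator norm. Then (E2) gives $|\varepsilon^TXh|=o(\sqrt n)\|Xh\|$, which proves the bound on $\|r\|$. Finally, (1) is strictly convex on the union of the supports of two admissible roots, so these roots coincide. ∎

### C. The First Moment

Fix $\lambda$. Each pair $(\beta_j,d_j)$ of a root lies on the graph of $\partial P$. Let $\mu$ be the measure on this graph that is Lebesgue measure in $d_j$ where $\beta_j=0$, and Lebesgue measure in $\beta_j$ elsewhere. Let $\phi_{\omega'}$ be the $N(0,\omega'^2)$ density. Define $\nu=\bigotimes_j\nu_j$ by
$$\nu_j=v^{-1}(v-c_0)^{1\{\beta_j\ne0\}}\phi_{\omega'}(z_j)\,\mu,\qquad z_j=h_j+d_j/v,$$
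and put
$$\Psi(\alpha,v)=\alpha\log(v-c_0)+v-1-\log v.$$

**Lemma 4.** Let $\bar\omega\le2$. Let $f\ge0$ be a Borel function of $(\beta,d,v,G_{AA})$ that vanishes unless $k\le n-2$, $1/\gamma<v\le2$ and $\omega\le\bar\omega$. Then
$$\mathbb E\sum_{\text{roots}}f\le Cp\sqrt n\,\sup_{v,\omega'}\int e^{-n\Psi(\alpha,v)}\,\mathbb E_W\big[|\det\tilde G|\,f\big]\,d\nu.$$
The supremum is over $1/\gamma<v\le2$ and $1\le\omega'\le(1+1/p)\bar\omega$. On the right, $W$ is an $(n-1)\times k$ matrix with independent $N(0,1/n)$ entries, and
$$G_{AA}=\frac{d_Ad_A^T}{nv^2\omega^2}+\Gamma_{AA}^{1/2}W^TW\Gamma_{AA}^{1/2},\qquad\Gamma=I-\frac{hh^T}{n\omega^2}.\tag{6}$$

*Proof.* Fix a pattern. Given $X$, its solution is an invertible affine image of the nondegenerate Gaussian vector $X_A^Ty$. By change of variables, which is the linear case of the Kac–Rice formula [18, Ch. 6], the pattern contributes
$$\int p_{d_A}\big(P'(\beta_A)\big)\,\mathbb E\big[|\det\tilde G|\,f\,1\{\|d_{A^c}\|_\infty\le\lambda\}\ \big|\ d_A=P'(\beta_A)\big]\,d\beta_A.$$
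Here $\beta_A$ ranges over the pieces of the pattern, and $p_{d_A}$ is the density of $X_A^Tr$ at the fixed point $\beta$. The conditional laws below are continuous in the conditioning value.

For fixed $\beta$ we have $r\sim N(0,\omega^2I)$. By Stirling's formula, the density of $v$ is at most
$$\sqrt n\,v^{-1}\exp\{n(\log v+\tfrac12-\tfrac12v^2)\}.$$
Gaussian regression gives $X=-rh^T/(n\omega^2)+Y$, where $Y$ is independent of $r$ and has independent $N(0,\Gamma/n)$ rows. Given $r$, therefore, $d\sim N(-v^2h,v^2\omega^2\Gamma)$. The projection of $X$ onto $r^\perp$ is independent of $d$, which gives (6).

We have $\det\Gamma=\omega^{-2}$ and $\Gamma^{-1}=I+hh^T/n$. With $m=d+v^2h$, expansion shows that
$$m^T\Gamma^{-1}m=\|d+vh\|^2+\tfrac1n\big(h^Tm-nv(1-v)\big)^2-nv^2\omega^2(1-v)^2.$$
Drop the middle term. The joint density of $(v,d)$ is then at most
$$C\sqrt n\,e^{n(\log v+1-v)}\prod_jv^{-1}\phi_\omega(z_j).$$
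Finally, round $\omega$ up to a power $\omega'$ of $1+1/p$. There are $O(p)$ possible values, and $\prod_j\phi_\omega(z_j)\le e\prod_j\phi_{\omega'}(z_j)$. Sum over patterns and integrate over $v$. ∎

### D. The Determinant

Let $F_\alpha$ be the Marchenko–Pastur law, the limiting spectral law of $W^TW$ when $k/n\to\alpha\in(0,1]$. Its support is $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$. Its Stieltjes transform $m(\zeta)$ satisfies $1/m=1/(1+\alpha m)-\zeta$ [19]. Define
$$\Phi(\alpha)=\alpha\int\log|x-c_0|\,dF_\alpha(x),\quad\Xi(\alpha,v)=\Phi(\alpha)-\Psi(\alpha,v),\quad\bar a=(1-\sqrt{c_0})^2,$$
with $\Phi(0)=0$.

**Lemma 5.** The function $\Phi$ is continuous on $[0,1]$, and the following hold for $v>1/\gamma$.

(a) If $\alpha\le\bar a$ and $v\ge\sqrt{c_0}$, then $\Xi(\alpha,v)\le0$. If $\sqrt{c_0}\le v\le1$, then $\Xi(a(v),v)=0$.

(b) If $\sqrt{c_0}\le v\le1$, $\alpha\ne a(v)$ and $0<\theta_0<1$, then some $\theta\le\theta_0$ satisfies
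$$\Xi(\alpha,v)-\theta a(v)-\alpha\log(1-\theta)<0.$$

(c) Under (6), uniformly for $1/\gamma\le\ell\le3$ and $\omega\le2$,
$$\Big(\mathbb E_W\big[(\det\tilde G)^2(1+\|\tilde G^{-1}\|)^2\big]\Big)^{1/2}\le e^{n\Phi(\alpha)+o(n)}.$$

*Proof.* For $\operatorname{Im}\zeta>0$ put $w=1/(1+\alpha m)$. Then $m=1/(w-\zeta)$ and
$$\alpha=(1/w-1)(w-\zeta).\tag{7}$$
Equation (7) says that $w$ is a critical point of $\alpha\log(w-\zeta)+w-1-\log w$. The total derivative of this expression in $\zeta$ is therefore $-\alpha m$. So it equals $\alpha\int\log(x-\zeta)\,dF_\alpha$, because the two have the same derivative and their difference vanishes as $\zeta\to i\infty$.

Take real parts and let $\zeta\to c_0$. We obtain continuity of $\Phi$ and
$$\Phi(\alpha)=\operatorname{Re}\Psi(\alpha,w),\qquad\Phi'(\alpha)=\log|w-c_0|\quad(\alpha\ne\bar a),$$
where $w^2-(1+c_0-\alpha)w+c_0=0$. (For $c_0=0$ and $\alpha=1$, read this as the limit $\Phi(1)=-1$.) For $\alpha\le\bar a$, $w$ is the larger root, namely the solution of $a(w)=\alpha$ in $[\sqrt{c_0},1]$. For $\bar a<\alpha\le1$, $w$ is nonreal and $|w|=\sqrt{c_0}$.

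(a) We have $\partial_v\Psi=\big(\alpha-(1-v)(1-c_0/v)\big)/(v-c_0)$, and the numerator increases on $[\sqrt{c_0},\infty)$. So $w$ minimizes $\Psi(\alpha,\cdot)$ on that interval. If $\alpha=a(v)$ and $v\le1$, then $w=v$.

(b) If $\alpha<a(v)$, use (a) and a small $\theta>0$. If $\alpha>a(v)=0$, let $\theta\to-\infty$. Otherwise take $\theta=1-\alpha/a(v)$. The resulting function of $\alpha$ vanishes at $a(v)$, and by (7) its derivative is
$$\log\frac{1/v-1}{|1/w-1|}.$$
This is negative for $\alpha>a(v)$, because either $0<w<v$, or $w$ is nonreal with $|w|\le v$.

(c) The matrix $E=\tilde G-(W^TW-c_0I)$ is a sum of three terms:

- a rank-one matrix of norm $O(t^2)=o(n)$;
- a matrix of rank at most two and norm at most $\|W\|^2$;
- a diagonal matrix of norm at most one, supported where $|\beta_j|\ge\lambda$.

The last set has at most $s+\|h\|^2/\lambda^2=o(n)$ elements. Writing $\|\cdot\|_*$ for the nuclear norm, we get
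$$\operatorname{rank}E=o(n),\qquad\|E\|_*\le o(n)+2\|W\|^2.\tag{8}$$
Fix $\tau>0$ and let $\varphi(x)=\frac12\log(x^2+\tau^2)$. Lidskii's inequality gives
$$|\det\tilde G|(1+\|\tilde G^{-1}\|)\le(1+\tau^{-1})\exp\Big\{\operatorname{tr}\varphi(W^TW-c_0I)+\frac{\|E\|_*}{2\tau}\Big\}.$$
The function $x\mapsto\varphi(x^2-c_0)$ is Lipschitz. Hence the trace is a Lipschitz function of $\sqrt nW$, with a constant independent of $n$. By Gaussian concentration, its centered exponential moments are bounded. So are the exponential moments of $\|W\|^2$ of any fixed order, for large $n$.

The mean of the trace is $n\alpha\int\varphi(x-c_0)\,dF_\alpha+o(n)$, uniformly in $k$. Apply Hölder's inequality and let $\tau\downarrow0$. The convergence to $\Phi$ is uniform by Dini's theorem. ∎

### E. Properties of All Admissible Roots

Put $\operatorname{gap}(\alpha)=(1-\sqrt\alpha)^2-1/\gamma$.

**Proposition 1.** Fix $\ell_1\in(1/\gamma,1)$ with $\ell_1\ge\sqrt{c_0}$, and fix $\delta,g>0$. There is $\kappa>0$ such that, for every sufficiently small fixed $\eta$, w.h.p. every $\eta$-admissible root with $\ell\ge\ell_1$ has the following properties.

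(i) $|\alpha-a(\ell)|\le\delta$.

(ii) If $\ell_1>\sqrt{c_0}$, the root is $\eta/2$-admissible.

(iii) For MCP, $\tilde G\succeq(\operatorname{gap}(\alpha)-\delta)I$. If $\alpha\ge\bar a/2$, at least $\kappa n$ eigenvalues of $\tilde G$ are at most $\operatorname{gap}(\alpha)+\delta$.

(iv) For SCAD, $\tilde G\succeq\kappa I$ if $\alpha\le1-c-\delta$. If $\alpha\ge1-c+\delta$ and some coordinate is concave, $\tilde G$ has a negative eigenvalue.

(v) At least $(e^ga(\ell)-\delta)n$ indices satisfy $|u_j|>(1-g/t^2)\lambda$.

*Proof.* Lemma 3(b) covers $\ell\ge2$, so let $\ell\le2$.

*Step 1: All values of $\lambda$ at once.* Let $\mathcal B$ be a property of $(\lambda,\beta,d,G_{AA})$. Let $\mathcal B^+$ be its enlargement under changes of at most $1/n$ that keep the pattern, with $\beta$ measured in Euclidean norm and $d$ in maximum norm.

Suppose that $\mathcal E$ holds and that an $\eta$-admissible root at $\lambda_0$ has property $\mathcal B$. The derivatives in $\lambda$ of the solution of its pattern satisfy
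$$\|\dot\beta\|\le2\sqrt n\|\tilde G^{-1}\|,\qquad\|\dot d\|_\infty\le4\sqrt n\|\dot\beta\|.$$
Put $V=Cn^2(1+\|\tilde G^{-1}\|)$. Then $V/n$ bounds these speeds and those of all $u_j-q\lambda$.

Let $\Lambda$ be the interval of $\lambda$ within $1/V$ of $\lambda_0$ on which every $u_j$ stays in its assigned closed piece. It has positive length by Lemma 1(a). Its interior points give $2\eta$-admissible roots with property $\mathcal B^+$. Either $|\Lambda|\ge1/V$, or some $u_j$ is at a knot at an endpoint of $\Lambda$. If $I_{j,\tau}$ indicates that $u_j$ is within $\tau$ of a knot, then in both cases
$$\liminf_{\tau\downarrow0}\int_\Lambda V\Big(1+\tau^{-1}\sum_jI_{j,\tau}\Big)d\lambda\ge1.$$

Bound the integrand by its sum over all $2\eta$-admissible roots that satisfy (4) and $\mathcal B^+$, and extend the integral to the whole range of $\lambda$, which has length $O(t)$. Apply Fatou's lemma, Lemma 4, the Cauchy–Schwarz inequality and Lemma 5(c). Since $\log p=o(n)$,
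$$\mathbb P(\mathcal E,\ \text{some admissible root has }\mathcal B)\le e^{o(n)}\sup\int e^{n\Xi(\alpha,v)}\,\mathbb P_W(\mathcal B^+)^{1/2}\,d\nu.\tag{9}$$
The integral is over $2\eta$-admissible points satisfying (4). The supremum is over $\lambda$, over $v=v_0+o_\eta(1)$ and $\omega'=1+o_\eta(1)$, and over multiplication of at most one factor $\nu_j$ by $\tau^{-1}I_{j,\tau}$. Call that coordinate and those in $S$ *exceptional*, and the others *ordinary*.

*Step 2: The product measure.* Let $\theta_0>0$ be a small constant. Since $|h_j|\le|z_j|+Ct$, an exceptional coordinate satisfies
$$\int e^{\theta_0h_j^2}\,d\nu_j\le e^{Ct^2}.$$
This is uniform in $\tau$, because $\int I_{j,\tau}\,d\mu\le C\tau$. Together the exceptional coordinates contribute $e^{C(s+1)t^2}=e^{o(n)}$.

For an ordinary coordinate, $\nu_j(\beta_j=0)=1-\pi_0$, where $\pi_0=\mathbb P(|N(0,\omega'^2)|>\lambda/v)$. For $\beta_j\ne0$, write
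$$|z_j|=\lambda/v+\Delta,\qquad\xi_j=\frac{(v-c_0)\lambda}{v^2\omega'^2}|\beta_j|.$$
By (3), $\Delta\ge(1-1/(\gamma v))|\beta_j|$, and $\Delta=(1-c_0/v)|\beta_j|$ when $|\beta_j|\le\lambda$. By Mills' ratio, the density of $\xi_j>0$ under $\nu_j/\pi_0$ is
$$(1+o(1))\exp\{-\lambda\Delta/(v\omega'^2)-\Delta^2/(2\omega'^2)\}.$$
This converges to $e^{-\xi_j}$. It is bounded by $2e^{-c'\xi_j-c'\beta_j^2}$, because $\gamma v$ stays above a constant greater than one. For fixed $\theta\le\theta_0$ and $0\le\theta'\le\theta_0$, dominated convergence gives
$$\int_{\beta_j\ne0}e^{\theta\xi_j+\theta'\beta_j^2}\,d\nu_j=(1+o(1))\frac{\pi_0}{1-\theta}.$$
Now sum over supports and use that binomial probabilities are at most one. With $\xi$ the sum of $\xi_j$ over the ordinary coordinates,
$$\int_{\|\beta\|_0=k}e^{\theta\xi+\theta'\|h\|^2}\,d\nu\le e^{o(n)}(1-\theta)^{-k}.\tag{10}$$
The exceptional coordinates contribute at most $\lambda\sqrt{s+1}\,\|h\|=o(n)$ to $\lambda\|h\|_1$. Hence (4) gives
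$$\xi/n=a(v_0)+o_\eta(1).\tag{11}$$

*Step 3: Proof of (i) and (ii).* By (10) and (11), points with a given $\alpha$ contribute to (9) at most
$$\exp\big\{n\big[\Xi(\alpha,v_0)-\theta a(v_0)-\alpha\log(1-\theta)+o_\eta(1)\big]\big\}.$$
The set of $(\alpha,v_0)\in[0,1]\times[\ell_1,1]$ with $|\alpha-a(v_0)|\ge\delta/2$ is compact. By Lemma 5(b), finitely many values of $\theta$ make the exponent uniformly negative on a neighborhood of this set, provided $\eta$ is small. This proves (i).

From now on we may restrict (9) to $|\alpha-a(\ell)|\le\delta'$, for any fixed $\delta'>0$. If $\ell_1>\sqrt{c_0}$, small $\delta'$ and $\eta$ ensure that $\alpha\le\bar a$ and $v\ge\sqrt{c_0}$. Then $\Xi\le0$. Taking $\theta=0$ and $\theta'=\theta_0$ in (10) bounds the contribution of $\|h\|\ge\eta\ell\sqrt n/3$ by $\exp\{o(n)-\theta_0\eta^2\ell^2n/9\}$. This proves (ii).

*Step 4: Proof of (iii)–(v).* By Lemma 5(a), continuity and (10), the integral $\int e^{n\Xi}d\nu$ has an arbitrarily small exponential growth rate when $\delta'$ and $\eta$ are small. It therefore suffices to gain a factor $e^{-c'n}$ with $c'$ independent of $\delta'$ and $\eta$. Each assertion about $W$ below fails with a probability of this size. Note that $\alpha$ is bounded away from one, and that the second term of (6) differs from $W^TW$ by $o_\eta(1)\|W\|^2$ in norm.

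For (iii), the lower bound follows from (6) and the singular value bound. By the Marchenko–Pastur law and concentration of Lipschitz spectral sums, $W^TW$ has at least $2\kappa n$ eigenvalues below $(1-\sqrt\alpha)^2+\delta$. The rank bound in (8) transfers at least $\kappa n$ of them to $\tilde G+c_0I$.

For (iv), let $K$ be the set of concave coordinates, so that $|K|=o(n)$. Suppose first that $\alpha\le1-c-\delta$. Projecting $W_K$ off the other columns leaves a Gaussian matrix with $n-1-k+|K|$ rows. Thus, for all $x$,
$$\|Wx\|^2\ge(c+\delta/2)\|x_K\|^2\quad\text{and}\quad\|Wx\|^2\ge c'\|x\|^2.$$
A convex combination gives $\|Wx\|^2-c\|x_K\|^2\ge2\kappa\|x\|^2$, and hence $\tilde G\succeq\kappa I$.

Suppose next that $\alpha\ge1-c+\delta$, and let $j$ be the first index in $K$. Let $x$ minimize $\|Wx\|$ subject to $x_j=1$. Then $n\|Wx\|^2\sim\chi^2_{n-k}$, so $\|Wx\|^2\le c-\delta/2$ and $\|x\|\le C$. The law of $x_{A\setminus j}$ is rotation invariant. Also $|d_j|/\|d_A\|=O(n^{-1/2})$, because all but $o(n)$ active coordinates have $|d_i|=\lambda$. By concentration on the sphere, $|d_A^Tx|/\|d_A\|$ is below any prescribed constant. The projection $x'$ of $x$ onto $d_A^\perp$ is therefore close to $x$, and it annihilates the first term of (6). We obtain $x'^T\tilde Gx'\le-\delta/4$.

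Claim (v) is void for $\ell\ge1$, so let $\ell\le1$. By Step 2, up to a factor $e^{o(n)}$, the ordinary coordinates fall independently into three classes: active, inactive with $|d_j|>(1-g/t^2)\lambda$, and the rest. We have $\lambda/(v\omega')=(1+o_\eta(1))t$. By Mills' ratio, a member of the first two classes is active with probability $e^{-g}+o_\eta(1)$. Passing to $\mathcal B^+$ changes $g$ only by $o(1)$. If (v) fails, these two classes have at most $(e^ga(\ell)-\delta+o(1))n$ members, of which at least $(a(\ell)-\delta'-o(1))n$ are active. Hoeffding's inequality supplies the factor $e^{-c'n}$. ∎

### F. Proofs of Theorems 1, 2 and 4

*Theorem 1.* We may assume that $\ell_1<1$ and that $\delta$ is small. Apply Proposition 1 with a value slightly below $\ell_1$ and above $\ell_*$. All $\eta$-admissible roots in this range are $\eta/2$-admissible and have $k\le n-3$. They also satisfy (b), after decreasing $\kappa$, because $a(\ell)$ stays below $a(\ell_*)$ by a constant.

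Roots near an admissible root are therefore admissible. At a breakpoint, both adjacent Newton matrices are positive definite. By Lemma 1, every admissible root continues uniquely to both sides in $\lambda$. The admissible roots over a compact interval of $\lambda$ form a compact set, so their number is locally constant in $\lambda$.

For large $\lambda$, zero is an admissible root, and it is the only one by Lemma 3(b). The number is thus one throughout. Local uniqueness forces every path to agree with this curve, which proves (a).

For (c), note that there are finitely many breakpoints. Start from $\hat\beta(\lambda_m)$ with $\rho$ close to one. Outside small neighborhoods of the breakpoints, the first pattern is that of $\hat\beta(\lambda_{m+1})$, and one step is exact. Inside such a neighborhood, the first pattern is one of the two adjacent patterns. Its solution is close to the breakpoint, so every coordinate except the switching one lies in the correct piece. By Lemma 1(b) with $\varrho>0$, the switching coordinate lies on the correct side of its knot. The second step is therefore exact. ∎

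*Theorem 2.* We have $a(\ell_*)=\bar a$ and $\operatorname{gap}(\bar a)=0$. Choose $\ell_2\in(\ell_*,1)$ close to $\ell_*$. Part (a) follows from Proposition 1(i) and (iii), applied with $\ell_1=\ell_*$ and a smaller tolerance.

For (b), Lemma 3 gives $\|r\|/\sqrt n\ge\ell_2-o_\eta(1)$. By (E3), at least $2n$ indices have $|d_j|>\ell_*t\ge\lambda'$. At a root $|u_j|\ge|d_j|$, so all of them are active in the next step. Then $G_{AA}$ is singular and $\tilde G\preceq G_{AA}$. ∎

*Theorem 4.* Apply Proposition 1(v) to the roots of Theorem 1. ∎

### G. Proof of Theorem 3

Since $\gamma\ell_*=1+\ell_*>b_2$, we can choose $\ell_2\in(\ell_1,\ell_*)$ with $\gamma\ell_2>b_2$. Take $\delta$ and $\eta$ small, and work on $\mathcal E$ and the event of Proposition 1. Suppose that a path reaches $\ell_1$.

By (i) and (ii), admissibility is both open and closed along the path. So the whole path is admissible and has $k\le n-3$.

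At each interior breakpoint, the two determinants have the same sign by Lemma 1. The two Newton matrices differ by one diagonal entry or by one row and column. By interlacing, their numbers of negative eigenvalues differ by at most one, and hence are equal. The path starts from zero, so the Newton matrices of all its segments are positive definite.

For $\ell\in[\ell_1,\ell_2]$ we have $\alpha\ge1-\ell_2-\delta\ge1-c+\delta$. By (iv), no coefficient satisfies $\lambda<|\beta_j|<\gamma\lambda$ on this interval. By continuity, each coordinate has either $|\beta_j|\le\lambda$ throughout or $|\beta_j|\ge\gamma\lambda$ throughout.

Let $j\in S'$. In the first case, at $\ell_1$, (4) gives
$$|z_j|\ge b_1t-\lambda-\lambda/v=(b_1-\ell_1-1-o_\eta(1))t.$$
In the second case, at $\ell_2$, we have $d_j=0$ and $|z_j|\ge(\gamma\ell_2-b_2)t$. So at one of two fixed values of $\lambda$ there is an admissible root satisfying (4), with no $|\beta_j|$ in $(\lambda,\gamma\lambda)$, and with $|z_j|\ge c't$ for at least half of $S'$. We bound the expected number of such roots by Lemma 4.

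Up to a null set, $\tilde G=G_{AA}$ for these roots. By (6), $\det G_{AA}\le\det(xx^T+W^TW)$ for a fixed vector $x$ with $\|x\|^2=O(t^2)$. Rotation invariance and $\mathbb E\det W^TW=\prod_{i=1}^k(1-i/n)$ give
$$e^{-n\Psi(\alpha,v)}\,\mathbb E_W\det G_{AA}\le Ct^2\,\frac{n!\,e^n}{n^n}\cdot\frac{(nv)^{n-k}e^{-nv}}{(n-k)!}\le Ct^2\sqrt n,$$
since the last fraction is a Poisson probability.

On each of the sets $\{|\beta_j|\le\lambda\}$ and $\{|\beta_j|\ge\gamma\lambda\}$, the variable $z_j$ parametrizes the graph injectively, and $\nu_j$ has density $\phi_{\omega'}(z_j)$ in this variable. Restrict $\nu_j$ to the union of these two sets.

- For $j\notin S$, the mass is at most $1+\exp\{-\gamma^2\lambda^2/(2\omega'^2)\}$. As $\gamma\ell_1>1$ and $\eta$ is small, the product of these masses is at most $\exp(ne^{-c't^2})$.
- For $j\in S$, the mass is at most 2, and the mass of $\{|z_j|\ge c't\}$ is at most $2e^{-c''t^2}$ for a constant $c''>0$.

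The expected number of such roots is therefore at most
$$Cpnt^2\,\exp(ne^{-c't^2})\,4^s\,e^{-c''|S'|t^2/2}.$$
The hypotheses give $|S'|t^2\ge c'n/t$ and $|S'|\to\infty$. Hence $|S'|t^2$ dominates each of $s$, $ne^{-c't^2}$ and $\log p=t^2/2+\log n$. The bound tends to zero, so w.h.p. no path reaches $\ell_1$. ∎
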